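# Homothetic tube MPC with multi-step predictors: polynomial online size and exponential stability within a factor three in the uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust model predictive control (MPC) of linear systems described by multi-step predictors with polytopic parametric uncertainty and bounded disturbances. The homothetic tube scheme of Saccani, Ferrari-Trecate, Zeilinger and Köhler needs a block of variables for each vertex of the tube and guarantees practical stability. Under the same assumptions, we construct a quadratic program of polynomial size, using the vertices only offline. It is feasible whenever the original program is feasible for the parameter set dilated by a factor three, or two if that set is a box. The controller is recursively feasible, satisfies the constraints, and is exponentially input-to-state stable with no offset from the parametric uncertainty. A larger program gives these guarantees on the whole original feasible set. Unless NP ⊆ P/poly, the factor three is optimal for general polytopic parameter sets among all deterministic controllers with polynomial online time and memory, and no constant factor is possible if the offline time is polynomial too.

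## I. Introduction

Model predictive control can enforce constraints on an uncertain plant by planning a tube that contains all of its possible trajectories. When the parameters of the model are uncertain, each tube constraint must hold for every parameter and every point of the current cross-section. Exact formulations enumerate the vertices of one of these two sets, and both typically have exponentially many. In this paper we determine how much conservatism is needed to remove this enumeration from the online problem.

*Related work:* Homothetic tubes consist of translated and scaled copies of a fixed polytope [2], [3]. Saccani et al. [1] combine them with the multi-rate scheme of [4], in order to exploit the tighter error bounds of multi-step predictors. Their main theorem gives recursive feasibility, constraint satisfaction and practical asymptotic stability. Their quadratic program (QP) grows linearly with the number of tube vertices, which is $2^{n_x}$ for a box, and they list this limitation as a topic for future work.

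The schemes in [5]–[7] enumerate vertices of the parameter set instead. Closest to our construction is that of Köhler et al. [6], which bounds the effect of the cross-section by an offline constant times its size. Ellipsoidal tubes [8] avoid enumeration through semidefinite programming. We are not aware of a dimension-free bound on the conservatism of these schemes relative to the exact homothetic constraints.

For one-step models, finite-gain and input-to-state stability results are known [3], [6], [7]. For nonlinear multi-step predictors with additive error bounds, Steffen and Cannon [9] recently obtained feasibility at every time step, together with input-to-state practical stability. Their method does not address vertex enumeration, and its stability offset depends on the size of the error bound.

Following Ben-Tal and Nemirovski [10], we measure conservatism by a dilation of the uncertainty set. Safe approximations of biaffine constraints through affine bounds are studied in [11].

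*Contribution:* We replace the vertices of the cross-section by one point and two constants per constraint row. The point solves a minimax regret problem offline. Under the assumptions of [1], we prove the following.

1. The resulting QP has polynomial size and loses at most a factor three in the size of the parameter set, for all dimensions and horizons. A second construction gives a factor two for boxes.
2. With one further constraint, practical stability improves to exponential input-to-state stability. This also holds for a larger QP with exactly the feasible set of [1].
3. Unless NP ⊆ P/poly, no deterministic controller with polynomial online time and memory, MPC or otherwise, achieves a factor below three for all polytopic parameter sets. With polynomial offline time as well, none achieves any constant factor.

The first two statements form Theorem 1, and the third is Theorem 2. The stability argument adapts known ideas, namely an explicit Lyapunov constraint [12] and vanishing input perturbations [13]. The main novelty is the factor three and its optimality.

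*Notation:* $[A]_i$ is the $i$-th row of $A$, $\mathbf 1$ is a vector of ones, and $\mathrm{co}$ denotes the convex hull. Sums and differences of sets are pointwise, so $S-S=\{s-s':s,s'\in S\}$. Polytopes are bounded and given by inequalities. P/poly is the class of problems solvable in polynomial time with polynomially many advice bits for each input length.

## II. Problem formulation

We use the setting of [1]. The plant is
$$x_{k+1}=Ax_k+Bu_k+Mw_k,\qquad w_k\in\mathbb W, \tag{1}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and unknown $(A,B)$. It is subject to the polytopic constraints
$$x_k\in\mathbb X=\{x:Fx\le\mathbf 1\},\qquad u_k\in\mathbb U=\{u:Gu\le\mathbf 1\}, \tag{2}$$
where $F$ and $G$ have $c_x$ and $c_u$ rows.

Fix $p\ge1$. For any time $k$, let $U$ and $W$ stack the inputs and disturbances at times $k,\dots,k+p-1$, and let $Y$ stack $x_{k+1},\dots,x_{k+p-1}$. For an unknown constant $\theta=\theta^*$, system (1) has the multi-step form
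$$\begin{aligned}x_{k+p}&=\bar A(\theta)x_k+\bar B(\theta)U+\bar MW,\\ Y&=\bar C(\theta)x_k+\bar D(\theta)U+\bar NW.\end{aligned}\tag{3}$$

**Assumption 1.** The matrices $\bar A,\bar B,\bar C,\bar D$ are known affine functions of $\theta\in\mathbb R^{n_p}$. The vector $\theta^*$ lies in a known polytope $\Theta=\{\theta:H_\theta\theta\le h_\theta\}$ with $q_\theta$ inequalities. Known polytopes $\mathbb W_x$ and $\mathbb W_y$ contain $\bar MW$ and $\bar NW$, respectively, for all $W\in\mathbb W^p$.

For $\kappa\ge1$, define the dilated parameter set
$$\Theta_\kappa=\Theta+\tfrac{\kappa-1}{2}(\Theta-\Theta). \tag{4}$$

**Remark 1.** If $\Theta$ is centrally symmetric, $\Theta_\kappa$ is $\Theta$ scaled by $\kappa$ about its center. The set $\Theta_\kappa$ serves only to measure conservatism. All assumptions below concern $\Theta$ itself.

**Problem 1.** Find an MPC scheme of polynomial online size that stabilizes (1) and enforces (2). It should be feasible whenever the scheme of [1] is feasible for $\Theta_\kappa$, with $\kappa$ as small as possible.

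## III. Homothetic MPC without online vertex enumeration

Sec. III-A recalls the tube constraints. Sec. III-B removes the vertices from them and bounds the resulting loss. Sec. III-C gives the algorithm and the two theorems.

### A. Conceptual multi-rate tube MPC

Fix a gain $K\in\mathbb R^{pn_u\times n_x}$ and put $\bar A_{\rm cl}=\bar A+\bar BK$, $\bar C_{\rm cl}=\bar C+\bar DK$. Fix also a polytope $\mathcal X_0=\{x:H_xx\le\mathbf 1\}$ with $q_x$ irredundant inequalities and vertices $x^1,\dots,x^{n_v}$, a terminal set $\mathcal X_{\rm f}=\eta\mathcal X_0$ with $\eta>0$, and a horizon $N_p\ge1$.

A *plan* consists of cross-sections $\mathcal T_l=z_l+\alpha_l\mathcal X_0$, with $\alpha_l\ge0$ and $0\le l\le N_p$, and of perturbations $\mathbf V=(V_0,\dots,V_{N_p-1})$ that define the policies $U=Kx+V_l$. At the state $X$, the tube constraints are, for $0\le l<N_p$,
$$X\in\mathcal T_0,\qquad \mathcal T_{N_p}\subseteq\mathcal X_{\rm f}, \tag{5a}$$
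$$\mathcal T_l\subseteq\mathbb X,\qquad K\mathcal T_l+V_l\subseteq\mathbb U^p, \tag{5b}$$
$$\bar A_{\rm cl}(\theta)\mathcal T_l+\bar B(\theta)V_l+\mathbb W_x\subseteq\mathcal T_{l+1}, \tag{5c}$$
$$\bar C_{\rm cl}(\theta)\mathcal T_l+\bar D(\theta)V_l+\mathbb W_y\subseteq\mathbb X^{p-1}. \tag{5d}$$

Let $\mathcal F_\kappa$ be the set of states $X$ for which some plan satisfies (5) for all $\theta\in\Theta_\kappa$. By [1, Prop. 1], $\mathcal F_1$ is the feasible set of the QP in [1].

### B. Tube parametrization by affine majorants

Let $F_p$ and $G_p$ be block diagonal, with $p-1$ copies of $F$ and $p$ copies of $G$. Let $\bar f$ and $\bar g$ be the row-wise maxima of $Fx$ and $G_pKx$ over $\mathcal X_0$. Then (5a) and (5b) are the linear inequalities
$$\begin{gathered}H_x(X-z_0)\le\alpha_0\mathbf 1,\qquad H_xz_{N_p}+\alpha_{N_p}\mathbf 1\le\eta\mathbf 1,\\ Fz_l+\alpha_l\bar f\le\mathbf 1,\qquad G_p(Kz_l+V_l)+\alpha_l\bar g\le\mathbf 1.\end{gathered}\tag{6}$$

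For the remaining constraints, let $H_p=\mathrm{blkdiag}(H_x,F_p)$, which has $q=q_x+c_x(p-1)$ rows. Let $\bar w_i$ be the maximum of $[H_p]_iw$ over $w\in\mathbb W_x\times\mathbb W_y$, and define
$$\begin{gathered}b_i(\theta,x)=[H_p]_i\begin{bmatrix}\bar A_{\rm cl}(\theta)\\ \bar C_{\rm cl}(\theta)\end{bmatrix}x,\qquad g_i(\theta)=\max_{x\in\mathcal X_0}b_i(\theta,x),\\ a_{i,l}(\theta)=b_i(\theta,z_l)+[H_p]_i\begin{bmatrix}\bar B(\theta)\\ \bar D(\theta)\end{bmatrix}V_l.\end{gathered}\tag{7}$$
Put $d_{i,l}=[H_x]_iz_{l+1}+\alpha_{l+1}-\bar w_i$ for $i\le q_x$, and $d_{i,l}=1-\bar w_i$ otherwise. Then (5c) and (5d) are equivalent to
$$a_{i,l}(\theta)+\alpha_lg_i(\theta)\le d_{i,l},\qquad i=1,\dots,q. \tag{8}$$

The vertices enter only through the convex functions $g_i$, which do not depend on the plan. Call an affine function $\varphi$ a *majorant* of $g_i$ if $\varphi\ge g_i$ on $\Theta$. Given a finite nonempty list $\mathcal S_i$ of majorants, we replace (8) by
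$$\max_{\theta\in\Theta}\Big[a_{i,l}(\theta)+\alpha_l\min_{\varphi\in\mathcal S_i}\varphi(\theta)\Big]\le d_{i,l}. \tag{9}$$

**Proposition 1 (Linear reformulation).** Condition (9) implies (8) for all $\theta\in\Theta$. Write $a_{i,l}(\theta)=a^0+\theta^\top a^1$, and write the members of $\mathcal S_i$ as $\varphi_s(\theta)=\varphi_s^0+\theta^\top\varphi_s^1$. Then (9) holds if and only if there are $\Lambda\in\mathbb R^{q_\theta}_{\ge0}$ and $\gamma_s\ge0$ with
$$\begin{gathered}\sum_s\gamma_s=\alpha_l,\qquad H_\theta^\top\Lambda=a^1+\sum_s\gamma_s\varphi^1_s,\\ a^0+h_\theta^\top\Lambda+\sum_s\gamma_s\varphi_s^0\le d_{i,l}.\end{gathered}\tag{10}$$
These constraints are jointly linear in the plan and the multipliers.

*Proof.* The first claim follows from $\alpha_l\ge0$. For the same reason, the left side of (9) is the value of the linear program (LP)
$$\max\{a^0+\theta^\top a^1+\alpha_lt:\ H_\theta\theta\le h_\theta,\ t\le\varphi_s(\theta)\ \forall s\}.$$
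This LP is feasible and bounded, and strong duality gives (10). Finally, $a^0$, $a^1$ and $d_{i,l}$ are affine in the plan. ∎

We consider three designs, indexed by the factor $\kappa$ that they achieve. In each of them, $\mathcal S_i$ contains the constant majorant $\rho_i=\max_\Theta g_i$.

- **Design $\kappa=3$.** Add the majorant $\varphi_i(\theta)=b_i(\theta,\hat x_i)+r_i$, where $\hat x_i$ attains the minimax regret
$$r_i=\min_{x\in\mathcal X_0}\ \max_{\theta\in\Theta}\ \big[g_i(\theta)-b_i(\theta,x)\big]. \tag{11}$$
- **Design $\kappa=2$, for a box $\Theta$.** Add the single majorant constructed in Appendix A.
- **Design $\kappa=1$.** Add all affine pieces of the concave envelope of $g_i$ on $\Theta$. There may be exponentially many.

**Proposition 2 (Bound on the conservatism).** For design $\kappa\in\{1,2,3\}$, every affine function $a$ and every $\alpha\ge0$,
$$\max_{\theta\in\Theta}\Big[a(\theta)+\alpha\min_{\varphi\in\mathcal S_i}\varphi(\theta)\Big]\le\max_{\theta\in\Theta_\kappa}\big[a(\theta)+\alpha g_i(\theta)\big]. \tag{12}$$

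*Proof.* We drop the index $i$.

*Design $\kappa=3$:* Since $b$ is affine in each argument, the inner maximum in (11) is the maximum of $b(\theta',x')-b(\theta',x)$ over pairs $(\theta',x')$ of vertices of $\Theta$ and $\mathcal X_0$. By the minimax theorem, there is a random pair $(\theta',x')$ of vertices such that, with $\bar\theta=\mathbb E\theta'\in\Theta$,
$$r\le\mathbb E\,b(\theta',x')-b(\bar\theta,x)\qquad\forall x\in\mathcal X_0. \tag{13}$$
Use (13) at $x=\frac12(\hat x+\mathbb Ex')$. For every $\theta\in\Theta$, this gives
$$\begin{aligned}\varphi(\theta)&\le b(\theta,\hat x)-\tfrac12b(\bar\theta,\hat x)+\mathbb E\big[b(\theta',x')-\tfrac12b(\bar\theta,x')\big]\\&=\tfrac12b(2\theta-\bar\theta,\hat x)+\tfrac12\mathbb E\,b(2\theta'-\bar\theta,x')\\&\le\tfrac12g(2\theta-\bar\theta)+\tfrac12\mathbb E\,g(2\theta'-\bar\theta).\end{aligned}$$
Because $a$ is affine and $\mathbb E\theta'=\bar\theta$, we also have
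$$a(\theta)=\tfrac12a(2\theta-\bar\theta)+\tfrac12\mathbb E\,a(2\theta'-\bar\theta).$$
Hence $a(\theta)+\alpha\varphi(\theta)$ is at most an average of values of $a+\alpha g$ at the points $2\theta-\bar\theta$ and $2\theta'-\bar\theta$. These points lie in $\Theta+(\Theta-\Theta)=\Theta_3$, which proves (12).

*Design $\kappa=2$:* See Appendix A.

*Design $\kappa=1$:* The concave envelope $\hat g(\theta)$ is the largest value of $\mathbb Eg(\theta')$ over random vertices $\theta'$ of $\Theta$ with mean $\theta$. By LP duality it is, on $\Theta$, the minimum of finitely many affine functions. These are majorants, because convexity gives $\hat g\ge g$. Finally, $a(\theta)+\alpha\hat g(\theta)$ is an average of values of $a+\alpha g$ on $\Theta$. ∎

### C. MPC algorithm and theoretical analysis

**Assumption 2 (Terminal set).** We have $\mathcal X_{\rm f}\subseteq\mathbb X$ and $K\mathcal X_{\rm f}\subseteq\mathbb U^p$. For all $\theta\in\Theta$,
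$$\bar A_{\rm cl}(\theta)\mathcal X_{\rm f}+\mathbb W_x\subseteq\mathcal X_{\rm f},\qquad\bar C_{\rm cl}(\theta)\mathcal X_{\rm f}+\mathbb W_y\subseteq\mathbb X^{p-1}.$$

**Assumption 3 (Contraction).** There are a norm $\|\cdot\|_{\rm c}$ and $\lambda\in(0,1)$ with $\|\bar A_{\rm cl}(\theta)x\|_{\rm c}\le\lambda\|x\|_{\rm c}$ for all $x$ and all $\theta\in\Theta$.

**Remark 2.** Assumption 2 is that of [1], with the inclusion $\mathcal X_{\rm f}\subseteq\mathbb X$ written out. In addition, [1] requires
$$\bar A_{\rm cl}^\top P\bar A_{\rm cl}+Q+\bar C_{\rm cl}^\top Q_p\bar C_{\rm cl}+K^\top R_pK\preceq P\qquad\forall\theta\in\Theta \tag{14}$$
for positive definite $P,Q,Q_p,R_p$. This implies Assumption 3 with $\|x\|_{\rm c}=\sqrt{x^\top Px}$.

If $\mathbb W_x$ has nonempty interior, (14) is not needed. Put $S=\mathcal X_{\rm f}-\mathcal X_{\rm f}$ and choose $\epsilon\in(0,1)$ with $\epsilon S\subseteq\mathbb W_x-\mathbb W_x$. Assumption 2 gives $\bar A_{\rm cl}S+\epsilon S\subseteq S$, and comparing support functions gives $\bar A_{\rm cl}S\subseteq(1-\epsilon)S$. So Assumption 3 holds for the norm with unit ball $S$.

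Choose $\ell>0$ with $\|\bar B(\theta)V\|_{\rm c}\le\ell\|V\|_1$ for all $V$ and all $\theta\in\Theta$, and define
$$L(X,\mathbf V)=\|X\|_{\rm c}+\ell\sum_{l=0}^{N_p-1}\lambda^{-l-1}\|V_l\|_1. \tag{15}$$
Let $\mathbf V^+=(V_1,\dots,V_{N_p-1},0)$. If $X^+=\bar A_{\rm cl}(\theta)X+\bar B(\theta)V_0+e$ with $\theta\in\Theta$, the triangle inequality gives
$$L(X^+,\mathbf V^+)\le\lambda L(X,\mathbf V)+\|e\|_{\rm c}. \tag{16}$$

Let $J(X,\mathbf V)$ be any cost that is convex quadratic or linear in $\mathbf V$, such as the nominal cost of [1]. Given the state $X$ and a bound $\beta$, we solve
$$\min\ J(X,\mathbf V)\quad\text{s.t. (6), (10) for all }(i,l),\text{ and }L(X,\mathbf V)\le\beta. \tag{17}$$
Each pair $(i,l)$ has its own multipliers. Since $\|X\|_{\rm c}$ is a known number, (17) is a linearly constrained QP.

To initialize $\beta$, let $\bar L$ bound the second term of (15) over all $V_l\in\mathbb U^p-K\mathbb X$. Let $\delta_0>0$ be the radius of a $\|\cdot\|_{\rm c}$-ball about the origin inside $\mathcal X_{\rm f}$, and put $\mu=\lambda^{1/p}$.

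**Algorithm.** At $k=0$, solve (17) with $X=x_0$ and $\beta_0=(1+\bar L/\delta_0)\|x_0\|_{\rm c}$, and adopt the solution. At $k\ge1$, let $t<k$ be the last adoption time and $\mathbf V$ the perturbations adopted then. Set
$$\beta_k=\begin{cases}\mu\beta_{k-1},&k<t+p,\\ \max\{\mu\beta_{k-1},\,L(x_k,\mathbf V^+)\},&k=t+p.\end{cases}\tag{18}$$
If $k=t+p$, an update is *due*: solve (17) for $(x_k,\beta_k)$ and adopt the solution. If $k<t+p$, such an update is optional and may be made whenever (17) is feasible. After an adoption at time $t$, apply the successive inputs in $Kx_t+V_0$ until the next adoption.

Without optional updates, this is the multi-rate schedule of [1].

**Theorem 1.** Let Assumptions 1–3 hold. Use design $\kappa=3$, design $\kappa=1$, or, if $\Theta$ is a box, design $\kappa=2$. Let $\mathcal F$ be the set of initial states for which (17) is feasible at $k=0$.

(i) $\mathcal F_\kappa\cup\mathcal X_{\rm f}\subseteq\mathcal F\subseteq\mathcal F_1$.

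(ii) For $x_0\in\mathcal F$, Problem (17) is feasible whenever an update is due, and (2) holds for all $k$.

(iii) There is a constant $c$, independent of $\theta^*$, of the disturbances and of the update times, such that for all $x_0\in\mathcal F$ and all $k$,
$$\|x_k\|+\|u_k\|\le c\Big(\mu^k\|x_0\|+\sum_{s=0}^{k-1}\mu^{k-s}\|Mw_s\|\Big). \tag{19}$$

(iv) For $\kappa\in\{2,3\}$, Problem (17) has $N_pq(q_\theta+2)$ multipliers. Its total number of variables and constraints is $O\big(N_p[q(q_\theta+n_p+1)+n_x+c_x+p(n_u+c_u)]\big)$.

*Proof.* Call the stage with $\mathcal T_l=\mathcal T_{l+1}=\mathcal X_{\rm f}$ and $V_l=0$ the *terminal stage*. It satisfies (5b) by Assumption 2. For this stage $a_{i,l}=0$, so the left side of (9) is at most $\eta\rho_i$. Assumption 2, written in the form (8), states that $\eta\rho_i\le d_{i,l}$. Hence the terminal stage satisfies (9).

*Feasible set:* Proposition 1 gives $\mathcal F\subseteq\mathcal F_1$. For $x_0\in\mathcal X_{\rm f}$, the plan made of terminal stages is feasible, because $L(x_0,0)=\|x_0\|_{\rm c}\le\beta_0$.

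For $x_0\in\mathcal F_\kappa\setminus\mathcal X_{\rm f}$, take a plan that satisfies (5) on $\Theta_\kappa$. It satisfies (9) by Proposition 2. By (5b), $V_l\in\mathbb U^p-K\mathbb X$. Since $\|x_0\|_{\rm c}\ge\delta_0$, we get $L(x_0,\mathbf V)\le\|x_0\|_{\rm c}+\bar L\le\beta_0$.

*Recursive feasibility:* Suppose that a plan was adopted at time $t$ and an update is due at $t+p$. Replace $(z_{N_p},\alpha_{N_p})$ by $(0,\eta)$. By (6), no $d_{i,N_p-1}$ decreases, so (9) still holds. Now delete the first stage and append the terminal stage.

The new plan has perturbations $\mathbf V^+$ and satisfies (5b), (9) and the terminal constraint. Its first cross-section contains $x_{t+p}$, by Proposition 1 and (5c) at $\theta^*$. Finally, $L(x_{t+p},\mathbf V^+)\le\beta_{t+p}$ by (18).

*Constraint satisfaction:* For a plan adopted at time $t$, conditions (5a), (5b) and (5d) with $l=0$ give (2) at times $t,\dots,t+p-1$ if the whole input block is applied. If the block is interrupted, the earlier states and inputs are unchanged by causality, and the next plan covers the later ones.

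*Stability:* Below, $c_1,c_2,c_3$ depend only on the design data. The matrices $A$ and $B$ are blocks of the matrices in (3) at $\theta^*$, so they are bounded uniformly over $\Theta$.

If an update is due at $k=t+p$, then $\lambda\beta_t=\mu\beta_{k-1}$. By (16) and $L(x_t,\mathbf V)\le\beta_t$,
$$\beta_k\le\mu\beta_{k-1}+\Big\|\sum_{s=k-p}^{k-1}A^{k-1-s}Mw_s\Big\|_{\rm c}.$$
At all other times $\beta_k=\mu\beta_{k-1}$. Each $w_s$ occurs in at most one of these sums, so
$$\beta_k\le\mu^k\beta_0+c_1\sum_{s<k}\mu^{k-s}\|Mw_s\|.$$

Now fix $k$, and let $t\le k$ be the last adoption time. The constraint $L\le\beta_t$ bounds $x_t$ and $V_0$, and hence all inputs of the block, by $c_2\beta_t$. Iterating (1) over the $k-t<p$ intermediate steps gives
$$\|x_k\|+\|u_k\|\le c_3\Big(\beta_t+\sum_{s=t}^{k-1}\|Mw_s\|\Big).$$
The last two bounds, $\mu^{k-t}\ge\lambda$, and the definition of $\beta_0$ yield (19).

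*Size:* For $\kappa\in\{2,3\}$, each list has two members. Each of the $N_pq$ systems (10) then has $q_\theta+2$ multipliers, $n_p+1$ equations and one further inequality. Adding the plan, the constraints (6), and the $N_ppn_u$ auxiliary variables for (15) gives (iv). ∎

We now show that the factor three cannot be lowered by a different controller. A *design instance* is a list of rational data $(\bar A,\bar B,\bar C,\bar D,\Theta,\mathbb W_x,\mathbb W_y,\mathbb X,\mathbb U,K,\mathcal X_0,\eta,N_p)$ satisfying Assumptions 1–3, with $N_p$ in unary.

Consider a family of deterministic causal controllers, one for each instance. Call it *$\kappa$-safe* if it enforces (2) from every $x_0\in\mathcal F_\kappa$, for every plant and disturbance allowed by Assumption 1. Call it *efficient* if one algorithm computes its first input, as a rational vector, in time polynomial in the bit size of the instance and of the rational state $x_0$. Call it *efficient online* if this algorithm may also read polynomially many bits precomputed from the instance at unlimited cost.

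**Theorem 2.** There is a $3$-safe family that is efficient online. Unless NP ⊆ P/poly:

(a) for $1\le\kappa<3$, no $\kappa$-safe family is efficient online;

(b) for $1\le\kappa<\infty$, no $\kappa$-safe family is efficient.

Both statements hold already for instances with $p=1$, $N_p=2$, $K=0$, a box $\mathcal X_0$, a centrally symmetric set of system matrices, and a solution of (14).

*Proof.* Problem (11) is an LP in $(x,r)$, with the constraints $H_xx\le\mathbf 1$ and one constraint for each pair of vertices. Its coefficients have polynomial bit size. An optimal vertex $(\hat x_i,r_i)$ is determined by $n_x+1$ constraints, so it has polynomial bit size too. The same holds for $\rho_i$, which is attained at a pair of vertices.

Given these numbers, a solution of (6) and (10) is found in polynomial time by linear programming. The proofs of Theorem 1(i) and (ii) remain valid without the cost and the constraint on $L$, so this controller is $3$-safe. Statements (a) and (b) are proved in Appendix B. ∎

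## IV. Discussion

With design $\kappa=1$, Theorem 1 keeps the feasible set of [1], weakens its assumption (14), and strengthens its stability conclusion. The offset in the stability proof of [1] depends on the worst prediction error over the constraint set and persists when $w=0$. The bound (19) has no such term. We now compare the two smaller designs with [1] and [6].

*Conservatism:* The constant majorant alone corresponds to the separation of parameter and cross-section used in [6]. It suffices for recursive feasibility, but Sec. V shows that it achieves no finite factor. One further majorant per row brings the factor down to three. Since (12) holds row by row for the same plan, the loss does not accumulate along the horizon.

Moreover, $g_i\le\varphi_i\le g_i+r_i$ on $\Theta$, so row $i$ is tightened by at most $\alpha_lr_i$. In particular, the row is exact whenever one vertex of $\mathcal X_0$ is the worst case for all $\theta\in\Theta$.

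The set $\mathcal F$ can still be smaller than $\mathcal F_1$, and $\mathcal F_\kappa$ can be empty when the uncertainty is large. Theorem 2 is a worst-case statement over general polytopes $\Theta$. We do not determine the best factor for boxes.

*Computational complexity:* Table I compares the online problems, without exploiting sparsity. For a box $\mathcal X_0$, the number of multipliers falls by a factor of about $2^{n_x}$.

| Approach | Multipliers | Guaranteed factor $\kappa$ |
|---|---|---|
| Vertex formulation [1] | $N_p\,q\,q_\theta\,n_v$ | 1 |
| Constant majorant only | $N_p\,q\,(q_\theta+1)$ | none |
| Proposed, any polytope $\Theta$ | $N_p\,q\,(q_\theta+2)$ | 3 |
| Proposed, box $\Theta$ | $N_p\,q\,(q_\theta+2)$ | 2 |

*Table I. Online size and conservatism.*

The offline step still visits the vertices of $\mathcal X_0$. Dualizing $\max_\Theta b_i(\theta,x^v-x)\le r$ for each $v$ turns (11) into an LP with $n_vq_\theta$ multipliers. This is the size of one row at one stage of the online QP in [1]. By Theorem 2(b), a polynomial offline step cannot give a constant factor in general, unless NP ⊆ P/poly.

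**Remark 3.** The set $\Theta$ in (9) may be replaced online by a decreasing sequence of polytopes in $\Theta$ that contain $\theta^*$, as in [3], [6], [7]. The majorants remain valid and (9) only becomes weaker. Hence Theorem 1(ii) and (iii) hold with the same proof and without recomputing the majorants. The factor $\kappa$ still refers to the initial set.

## V. Numerical examples

Both examples have $p=1$ and are computed exactly.

*Comparison with a constant majorant:* Let $0<\epsilon\le1$, $|\theta|\le\epsilon$ and $|w|\le\frac12$. With subscripts denoting coordinates, consider
$$x_1^+=0,\qquad x_2^+=-\tfrac16x_1+w,\qquad x_3^+=x_1,\qquad x_4^+=\tfrac13\big((1+\theta)x_2+x_3\big).$$
Take $\mathcal X_0=\mathcal X_{\rm f}=[-1,1]^4$, $\mathbb X=[-3,3]^3\times[-1,1]$, any $N_p\ge2$, and $X=(3,0,0,0)$. The plan with $\mathcal T_0=\{X\}$, $z_1=(0,-\frac12,\frac52,0)$, $\alpha_1=\frac12$ and $\mathcal T_l=\mathcal X_{\rm f}$ for $l\ge2$ satisfies (5) for all $|\theta|\le1$. Thus $X\in\mathcal F_{1/\epsilon}$.

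Every valid plan has $\alpha_1\ge\frac12$, $[z_1]_2+\alpha_1\ge0$ and $[z_1]_3+\alpha_1\ge3$. The row that bounds $x_4^+$ from above has $\rho=(2+\epsilon)/3$. With this majorant alone, the left side of (9) at $l=1$ is at least
$$\tfrac13\big([z_1]_2+[z_1]_3+(2+\epsilon)\alpha_1\big)\ge1+\epsilon/6.$$
The right side is at most $1$, because $\mathcal T_2\subseteq\mathbb X$. So the constant majorant is infeasible for every $\epsilon>0$ and achieves no finite factor. In contrast, every $g_i$ is affine on $\Theta$ and attained at a single vertex, so design $\kappa=3$ is exact here.

*Comparison of stability:* Consider $x^+=x/2+\theta u+w$ with $\Theta=[1,7]$ and $|w|\le\frac14$. Take $\mathbb X=\mathbb U=\mathcal X_{\rm f}=[-1,1]$, $K=0$, $N_p=1$, $Q=1$ and $R_p=P=2$. All assumptions of [1] hold.

With nominal parameter $\hat\theta=1$, the cost of [1] is $x^2+2u^2+2(x/2+u)^2$. Its minimizer $u=-x/4$ is feasible for $|x|\le3/5$. If $\theta^*=7$ and $w=0$, the closed loop near the origin is $x^+=-5x/4$, which is unstable. Hence (19) is false for the scheme of [1]. With the same cost, $\lambda=1/2$ and $w=0$, our algorithm gives $|x_k|\le2^{-k}\beta_0$.

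## VI. Conclusion

Under the assumptions of [1], two affine majorants per constraint row remove vertex enumeration from the online problem, at the price of a factor three in the parameter set. Unless NP ⊆ P/poly, this price is optimal for general polytopic uncertainty among deterministic controllers that are efficient online. One further constraint gives exponential input-to-state stability. For boxes the factor is at most two, and its best value remains open.

## References

[1] D. Saccani, G. Ferrari-Trecate, M. N. Zeilinger, J. Köhler, "Homothetic tube model predictive control with multi-step predictors," *IEEE Control Syst. Lett.*, vol. 7, pp. 3561–3566, 2023. Extended version: arXiv:2309.06591.

[2] W. Langson, I. Chryssochoos, S. V. Raković, D. Q. Mayne, "Robust model predictive control using tubes," *Automatica*, vol. 40, 2004.

[3] M. Lorenzen, M. Cannon, F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, vol. 103, 2019.

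[4] E. Terzi, M. Farina, L. Fagiano, R. Scattolini, "Robust multi-rate predictive control using multi-step prediction models learned from data," *Automatica*, vol. 136, 2022.

[5] J. Fleming, B. Kouvaritakis, M. Cannon, "Robust tube MPC for linear systems with multiplicative uncertainty," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[6] J. Köhler, E. Andina, R. Soloperto, M. A. Müller, F. Allgöwer, "Linear robust adaptive model predictive control: Computational complexity and conservatism," *Proc. IEEE CDC*, 2019. arXiv:1909.01813.

[7] X. Lu, M. Cannon, D. Koksal-Rivet, "Robust adaptive model predictive control: Performance and parameter estimation," *Int. J. Robust Nonlinear Control*, vol. 31, 2021.

[8] A. Parsi, A. Iannelli, R. S. Smith, "Scalable tube model predictive control of uncertain linear systems using ellipsoidal sets," *Int. J. Robust Nonlinear Control*, 2022.

[9] S. Steffen, M. Cannon, "Robust multi-step model predictive control with guaranteed stability," arXiv:2606.25684, 2026.

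[10] A. Ben-Tal, A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, vol. 12, 2002.

[11] B. L. Gorissen, D. den Hertog, "Robust counterparts of inequalities containing sums of maxima of linear functions," *Eur. J. Oper. Res.*, vol. 227, 2013.

[12] P. O. M. Scokaert, D. Q. Mayne, J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[13] L. Chisci, J. A. Rossiter, G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, vol. 37, 2001.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[16] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

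[17] M. Alekhnovich, S. Khot, G. Kindler, N. Vishnoi, "Hardness of approximating the closest vector problem with pre-processing," *Proc. IEEE FOCS*, 2005.

[18] C. Lund, M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, 1994.

[19] K.-I. Ko, "On self-reducibility and weak P-selectivity," *J. Comput. Syst. Sci.*, vol. 26, 1983.

## Appendix

Symbols introduced in an appendix are local to it.

### A. The majorant for a box

*A scalar inequality.* Let $S$ be a finitely supported real random variable with quantile function $\psi$, and let $m=2\int_{1/4}^{3/4}\psi$ be its interquartile mean. We claim that
$$|t+m|+\mathbb E|S-m|\le2\,\mathbb E|t+S|\qquad\forall t\in\mathbb R. \tag{20}$$
Put $h=\int_{3/4}^1\psi-\int_0^{1/4}\psi$. Splitting $[0,1]$ at the quartiles gives
$$\mathbb E|t+S|\ge\int_{3/4}^1(t+\psi)-\int_0^{1/4}(t+\psi)+\Big|\int_{1/4}^{3/4}(t+\psi)\Big|=h+\tfrac12|t+m|.$$
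Since $\psi(1/4)\le m\le\psi(3/4)$, we also have $\mathbb E|S-m|=h+\int_{1/4}^{3/4}|\psi-m|$. The mean absolute deviation of a random variable is at most half its range. So the last integral is at most $(\psi(3/4)-\psi(1/4))/4\le h$. Thus $\mathbb E|S-m|\le2h$, and (20) follows.

*Construction.* After deleting fixed coordinates and making an affine change of variables, $\Theta=[-1,1]^{n_p}$ and $\Theta_2=[-2,2]^{n_p}$. Fix a row and write $b(\theta,x^v)=c_v+s_v^\top\theta$, so that $g(\theta)=\max_v(c_v+s_v^\top\theta)$.

For a probability vector $\pi$ on the vertices, let $m(\pi)$ be the vector of interquartile means of the coordinates of $s_v$, where $v\sim\pi$. It is continuous in $\pi$, because the quantile functions are continuous in $\pi$ in the $L^1$ norm. Put $e_v(\pi)=c_v+\|s_v-m(\pi)\|_1$.

By Brouwer's theorem, some $\pi$ equals the Euclidean projection of $\pi+e(\pi)$ onto the probability simplex. Then $e(\pi)^\top(\pi'-\pi)\le0$ for all probability vectors $\pi'$, so
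$$r:=\max_ve_v(\pi)=\mathbb E_{v\sim\pi}\,e_v(\pi).$$
Set $m=m(\pi)$ and $\varphi(\theta)=m^\top\theta+r$. This is a majorant, because $c_v+(s_v-m)^\top\theta\le r$ on $\Theta$ for all $v$.

*Proof of (12).* The case $\alpha=0$ is trivial. By scaling and subtracting a constant, we may take $\alpha=1$ and $a(\theta)=t^\top\theta$. Applying (20) to each coordinate gives
$$\begin{aligned}\max_\Theta(a+\varphi)&=\|t+m\|_1+\mathbb E\big[c_v+\|s_v-m\|_1\big]\\&\le\mathbb E\big[c_v+2\|t+s_v\|_1\big]\le\max_{\Theta_2}(a+g).\qquad∎\end{aligned}$$

*Computation.* No fixed point has to be computed. It suffices to find $m$, $r$, a probability vector $\pi$ and numbers $\sigma_j$ such that, for all $v$ and $j$,
$$\begin{gathered}c_v+\|s_v-m\|_1\le r\le\sum_{v'}\pi_{v'}c_{v'}+\sum_{j'}\sigma_{j'},\\ \sigma_j+|[s_v-m]_j|\le2\sum_{v'}\pi_{v'}|[s_v-s_{v'}]_j|.\end{gathered}$$
This is an LP. By the construction and (20), it is feasible with $\sigma_j=\mathbb E|[s_v-m]_j|$.

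For any solution, the two functions $y\mapsto2\mathbb E|y-[s_v]_j|\pm(y-[m]_j)$ are convex, piecewise linear and coercive. They therefore attain their minima at breakpoints $[s_v]_j$, where they are at least $\sigma_j$. Taking $y=-[t]_j$ and summing over $j$ gives $\|t+m\|_1+r\le\mathbb E[c_v+2\|t+s_v\|_1]$, as required.

### B. Proof of Theorem 2(a) and (b)

A *Label Cover instance* $I$ is a bipartite graph with $m$ left vertices of degree $d$ and $m'=md/d'$ right vertices of degree $d'$, together with a map $\pi_{jv}:\Sigma\to\Sigma'$ for each edge $(j,v)$. A labeling gives each left vertex a label in $\Sigma$ and each right vertex a label in $\Sigma'$. It satisfies the edge $(j,v)$ if $\pi_{jv}$ maps the label of $j$ to that of $v$. We use the following consequence of the PCP and parallel repetition theorems [14]–[16].

> For every $\epsilon>0$ there are constants $d,d'$ and finite sets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most a fraction $\epsilon$ of the edges.

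Placing the instance in the query while keeping the preprocessed object fixed is a known strategy; see, e.g., [17]. Step 2 uses the standard decoding of label sets [18], and Step 5 adapts Ko's argument for selective sets [19].

The sets $\mathcal F_\kappa$ decrease with $\kappa$, so we may increase $\kappa$ slightly and assume that it is rational. Set
$$\text{(a)}\quad\tau=\tfrac{3-\kappa}{5},\ \ s=\kappa+\tau;\qquad\qquad\text{(b)}\quad\tau=s=\tfrac15.$$
In both cases $0<\tau\le2/5$. Take $\epsilon=\tau^2/(4\kappa^2)$ and fix $m$.

*Step 1: Encoding.* Let $\Omega=\{1,\dots,m'\}\times\Sigma'$. We index vectors by the pairs $(j,T)$ with $1\le j\le m$ and $T\in\Omega^d$. There are polynomially many such pairs, since $d$ is constant.

Order the edges at each left vertex. Call $(j,T)$ *legal* for $I$ if, for some $\sigma\in\Sigma$, the tuple $T$ lists the pairs $(v,\pi_{jv}(\sigma))$ over the edges at $j$. For $\xi\in\mathbb R^\Omega$, let $[C\xi]_{j,T}$ be the average of $\xi$ over the $d$ entries of $T$. Let
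$$\mathcal P=\Big\{\delta\ge0:\ \sum_T\delta_{j,T}=1/m\ \ \forall j\Big\},$$
and let $\mathcal P_I$ be the face of $\mathcal P$ supported on the legal pairs.

- In case (a), put $\Delta^I=\mathrm{co}(\mathcal P\cup-\mathcal P)$, which does not depend on $I$. Let $e^I$ equal $2$ on legal pairs and $0$ elsewhere.
- In case (b), put $\Delta^I=\mathrm{co}(\mathcal P_I\cup-\mathcal P_I)$ and $e^I=\mathbf 1$.

With $c=\frac{\tau}{2m'}\mathbf 1\in\mathbb R^\Omega$, define
$$f_\kappa(I)=\max_{\delta\in\kappa\Delta^I,\ \|\xi\|_\infty\le1}\ \delta^\top(e^I+C\xi)-c^\top(\mathbf 1+\xi). \tag{21}$$
The number $f_1(I)$ is the same maximum over $\delta\in\Delta^I$.

*Step 2: The gap.* We claim that
$$\begin{aligned}&f_\kappa(I)\le3\kappa&&\text{for all instances},\\&f_1(I)>s+2\tau&&\text{for yes-instances},\\&f_\kappa(I)\le s&&\text{for no-instances}.\end{aligned}\tag{22}$$
The first bound follows from $\|\delta\|_1\le\kappa$ and $\|e^I+C\xi\|_\infty\le3$.

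For a yes-instance, take a labeling that satisfies all edges. Let $\delta$ put mass $1/m$ on the tuple of each left label. Let $\xi$ equal $1$ on the chosen right labels and $-1$ elsewhere. The objective in (21) is then $3-\tau$ in case (a) and $2-\tau$ in case (b). Both exceed $s+2\tau$.

For a no-instance, the maximum is attained at some $\xi\in\{\pm1\}^\Omega$ and $\delta=\pm\kappa\delta'$, where $\delta'$ is a vertex of $\mathcal P$ in case (a) and of $\mathcal P_I$ in case (b). Such a vertex selects one tuple $T_j$ for each $j$. Let $Z_v=\{\sigma':\xi_{v,\sigma'}=1\}$, and let $\bar Z$ be the average of $|Z_v|$ over the right vertices. Then $c^\top(\mathbf 1+\xi)=\tau\bar Z$.

Let $\zeta_j$ be the fraction of entries of $T_j$ on which $\xi=1$, and let $\phi=\frac1m\sum\zeta_j$, summed over those $j$ with $(j,T_j)$ legal. In case (a), $[e^I+C\xi]_{j,T_j}$ equals $1+2\zeta_j$ for a legal pair and lies in $[-1,1]$ otherwise. In case (b), it equals $2\zeta_j$. For either sign of $\delta$, it follows that
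$$f_\kappa(I)\le s-\tau+2\kappa\phi-\tau\bar Z.$$

For each legal $(j,T_j)$, choose a label $\sigma_j$ that generates $T_j$. Then $\phi$ is the fraction of edges $(j,v)$ with $(j,T_j)$ legal and $\pi_{jv}(\sigma_j)\in Z_v$. Put $D=2\kappa/\tau$. By right regularity and Markov's inequality, at most a fraction $\bar Z/D$ of all edges have $|Z_v|>D$.

Label each right vertex by a uniformly random element of $Z_v$, and choose arbitrarily all labels not yet defined. Each edge counted by $\phi$ with $|Z_v|\le D$ is satisfied with probability at least $1/D$. Since $I$ is a no-instance, $\phi\le\bar Z/D+D\epsilon$. Hence $2\kappa\phi\le\tau\bar Z+\tau$, which proves (22).

*Step 3: The plant.* Put
$$R=3\kappa+1,\quad n=\lceil R/\tau\rceil,\quad\omega=\tau/(\kappa+1),\quad\bar c=\mathbf 1^\top c,\quad\bar y=R+\bar c.$$
Take instances $I_1,\dots,I_n$ with $m$ left vertices each. The plant has input $u\in\mathbb R^n$, disturbance $w\in[-1,1]^\Omega$, and states $\xi$ and $(e_i,o_i,\tilde e_i,\tilde o_i,y_i)$ for $i=1,\dots,n$. Its dynamics are
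$$\begin{gathered}\xi^+=w,\qquad e_i^+=0,\qquad o_i^+=0,\qquad\tilde e_i^+=e_i,\qquad\tilde o_i^+=o_i-[u]_i,\\ y_i^+=\delta_i^\top(\tilde e_i+C\xi)-c^\top\xi+\tilde o_i,\qquad\delta_i\in\Delta^{I_i}.\end{gathered}\tag{23}$$

To describe $\Theta$ by polynomially many inequalities, write $\delta_i=\delta_i'-\delta_i''$ with $\delta'_i\in\nu_i\mathcal P$, $\delta_i''\in(1-\nu_i)\mathcal P$ and $\nu_i\in[0,1]$. In case (b), use $\mathcal P_{I_i}$ in place of $\mathcal P$. These conditions are linear in $\theta=(\delta_i',\delta_i'',\nu_i)_{i\le n}$. The set of system matrices is centrally symmetric, and the image of $\Theta_\kappa$ under $\theta\mapsto(\delta_i)_i$ is $\prod_i\kappa\Delta^{I_i}$.

Take $p=1$, $N_p=2$, $K=0$ and $\mathbb W_x=M\mathbb W$, and define the remaining sets as follows.

- $\mathcal X_0=\mathcal X_{\rm f}$ is the centered box with half-width $1$ for $\xi$, $\bar y$ for each $y_i$, and $\omega$ for all other coordinates.
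- $\mathbb X$ is the centered box with half-width $\bar y$ for each $y_i$ and $R+1$ for all other coordinates.
- $\mathbb U=\{u:\|u\|_\infty\le R,\ \mathbf 1^\top u\le n(s+2\tau)\}$.

On $\mathcal X_{\rm f}$ with $u=0$, we have $|y_i^+|\le1+2\omega+\bar c\le\bar y$, and the other coordinates also stay within their bounds. So Assumption 2 holds.

Group the states as $(e,o)$, $(\xi,\tilde e,\tilde o)$ and $y$, and put $\Gamma=n(3+\bar c)^2$. Each group feeds only the next one, with squared Euclidean gains at most $1$ and $\Gamma$. Hence (14) holds with identity $Q$ and a diagonal $P$ with weights $\Gamma+2$, $\Gamma+1$ and $1$ on the three groups.

*Step 4: A safe input identifies a no-instance.* Suppose that at most one $I_i$ is a yes-instance and that all others are no-instances. Let $x_0$ have $e_i=e^{I_i}$, $o_i=R$ and all other coordinates zero. We first show that $x_0\in\mathcal F_\kappa$.

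Take $[V_0]_i=s+\tau$ for the no-instances and $[V_0]_i=R$ for the yes-instance, if there is one. Then $V_0\in\mathbb U$, because $0\le[V_0]_i\le R$ and $\mathbf 1^\top V_0\le n(s+\tau)+R\le n(s+2\tau)$. By (22), $[V_0]_i\ge f_\kappa(I_i)+\tau$ for every $i$.

Let $z_1$ have $\tilde e_i=e^{I_i}$, $\tilde o_i=R-[V_0]_i$ and all other coordinates zero. Take $\mathcal T_0=\{x_0\}$, $\mathcal T_1=z_1+\mathcal X_0$, $\mathcal T_2=\mathcal X_{\rm f}$ and $V_1=0$. These sets lie in $\mathbb X$, and $\mathcal T_1$ contains all successors of $x_0$. For a state in $\mathcal T_1$ and $\delta_i\in\kappa\Delta^{I_i}$, the value $y_i^+$ differs by at most $(\kappa+1)\omega=\tau$ from
$$\big[\delta_i^\top(e^{I_i}+C\xi)-c^\top(\mathbf 1+\xi)\big]+\bar y-[V_0]_i.$$
The bracket lies in $[-3\kappa-2\bar c,\ f_\kappa(I_i)]$, so $|y_i^+|\le\bar y$. The other coordinates of the successor are $w$, $0$, $e_i$ and $o_i$, which satisfy the bounds of $\mathcal X_{\rm f}$. Thus $x_0\in\mathcal F_\kappa$.

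Let $u\in\mathbb U$ be the first input of a $\kappa$-safe controller at $x_0$. It does not depend on $\theta^*$ or on $w_0$. Whatever the second input is, the value of $y_i$ at time $2$ is
$$\delta_i^\top(e^{I_i}+Cw_0)-c^\top(\mathbf 1+w_0)+\bar y-[u]_i.$$
Safety for all $\delta_i\in\Delta^{I_i}$ and all $w_0$ forces $[u]_i\ge f_1(I_i)$. The smallest entry of $u$ is at most $s+2\tau$. By (22), the first index at which it occurs belongs to a no-instance. Call this the *selected* index.

In case (a), the design instance depends only on $m$, so the precomputed bits can serve as advice. In case (b), the design instance is built from $I_1,\dots,I_n$ in polynomial time. So if either statement of the theorem fails, the selected index is computable in polynomial time with polynomial advice.

*Step 5: From selection to decision.* A *test* consists of a position $i$ and of no-instances for the other $n-1$ positions. An instance *passes* the test if, when it is placed in position $i$, that position is selected. By Step 4, a yes-instance passes no test.

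Let $\mathcal N$ be any nonempty set of no-instances with $m$ left vertices, and draw $I_1,\dots,I_n$ independently and uniformly from $\mathcal N$. Some position is selected with probability at least $1/n$. By averaging over the other positions, some test is passed by at least a fraction $1/n$ of $\mathcal N$.

Start with all no-instances with $m$ left vertices, of which there are at most $2^{\mathrm{poly}(m)}$. Choose such a test, remove the instances that pass it, and repeat. After polynomially many rounds none remains. With these tests as further advice, we distinguish no-instances from yes-instances in polynomial time, by checking whether some test is passed. This problem is NP-hard, so NP ⊆ P/poly. ∎
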